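# Lower bounds for families of Natarajan dimension d, asymptotically tight for three values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N(n,k,d)$ be the largest size of a family of functions $\{1,\dots,n\}\to\{1,\dots,k\}$ of Natarajan dimension at most $d$. The known upper bound is about $\binom k2^d\binom nd$. We improve the lower bound of Fischer and Matoušek, with explicit constants. For three values the upper bound is asymptotically attained: $N(n,3,d)=(1+o(1))3^d\binom nd$ for every fixed $d$. For all $k\ge3$, $d\ge2$ and $n\ge2d$ we prove
$$N(n,k,d)\ge \binom nd\Bigl(\frac{k-1}2\Bigr)^{2d}k^{-O(\sqrt{d\log d})}.$$
If $k\to\infty$ and $\log k=o(\sqrt{d/\log d})$, this is within a factor $(2+o(1))^d$ of the upper bound. In the same range it is optimal up to $(1+o(1))^d$ among families whose members differ from a fixed constant function in at most $2d$ points.

## 1 Introduction

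Write $[k]=\{1,\dots,k\}$, and let $\mathcal F$ be a family of functions $[n]\to[k]$. A *box* is a product $\prod_{i\in A}V_i$, where $A\subseteq[n]$ and each $V_i$ is a 2-element subset of $[k]$. Its *dimension* is $|A|$, and its elements, regarded as functions on $A$, are its *vertices*. The family *shatters* a box if every vertex is the restriction of a member of $\mathcal F$. The *Natarajan dimension* of $\mathcal F$ is the largest dimension of a shattered box [10]. We denote by $N(n,k,d)$ the maximum of $|\mathcal F|$ over families of dimension at most $d$.

For $k=2$ this is the Vapnik–Chervonenkis dimension, and Sauer's lemma [12], [13], [14] gives $N(n,2,d)=\sum_{i\le d}\binom ni$. Haussler and Long [7] extended the upper bound to all $k$. We use it in the form
$$N(n,k,d)\le\sum_{i=0}^d\binom ni\binom k2^i \tag{1}$$
(see [6]; a proof is included in Section 3). Call $\{i:f(i)\ne k\}$ the *support* of $f$. The example of Haussler and Long consists of the functions with support of size at most $d$, and it has about $(k-1)^d\binom nd$ members. Hanneke, Meng, Moran and Shaeiri [6] recently proved that this example is extremal for the related Daniely–Shalev-Shwartz dimension.

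For the Natarajan dimension, Fischer and Matoušek [4] proved $N(n,k,d)\ge c_dn^dg_d(k-1)$, where $g_d(k)=N(d+1,k,d)$ is the extremal function of the Erdős box problem. Lower bounds for $g_d$ have since been improved by Conlon, Pohoata and Zakharov [1] and by Menezes [8], [9]. For $d=1$, the exponent of $k$ was raised from $3/2$ to $5/3$ by Coulter, Matthews and Timmons [2], and to $17/10$ by Fang and Xu [3]. Products of families on disjoint ground sets then give order $k^{17d/10}n^d$ for fixed $d$.

These results concern large $k$, and their constants deteriorate with $d$. The family of Fischer and Matoušek has at most $\binom nd(k-1)^{d+1}/(d+1)$ members, so for $k\le d+2$ it is no larger than that of Haussler and Long. They also proved $N(n,3,1)=3n$. The product of $d$ such families has about $(3n/d)^d$ members, which misses (1) by the exponentially large factor $d^d/d!$.

In this note we give two lower bounds with explicit constants. The first (Proposition 2) yields
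$$N(n,k,d)\ge(1-o(1))(2k-3)^d\binom nd$$
for fixed $d$ and $k\ge3$. For $k=3$ it matches (1) in every dimension. The second (Proposition 4) is the bound displayed in the abstract. It is useful for large $d$, where it is quadratic in $k$ per dimension.

Together they show that for every fixed $k\ge3$, as $d$ and $n/d$ tend to infinity, (1) is within a factor $(9/4+o(1))^d$ of the truth. One uses the first bound for $k\le8$ and the second for $k\ge9$. We obtain nothing new for $d=1$, and the following question remains open.

**Problem 1** *Let $k\ge4$ be fixed. Is $N(n,k,d)=\bigl(\binom k2+o(1)\bigr)^d\binom nd$ as $d\to\infty$ and $n/d\to\infty$?*

Section 3 treats two cases in which the bounds meet. One is $k=3$. The other is that of supports of size at most $2d$, where the correct base is asymptotically $k^2/4$ when $k\to\infty$ and $\log k=o(\sqrt{d/\log d})$.

## 2 Two General Bounds

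Call a set $E\subseteq[k]\times[k]$ *admissible* if it contains all pairs $(a,a)$ and contains no product of two 2-element sets. Up to relabelling, this is a $K_{2,2}$-free bipartite graph with a perfect matching.

**Proposition 2** *Let $E$ be admissible and let $h=|E|-k$. For $d\ge1$ and $n\ge4d$,*
$$N(n,k,d)\ge h^d\bigl(1-2\sqrt{d/n}\bigr)^d\binom nd .$$
*For every $k\ge3$ one can take $h=2k-3$. If $k=q^2+q+1$ for a prime power $q$, one can take $h=qk$.*

The usual product construction (see, e.g., Füredi and Sali [5]) uses $d$ blocks of coordinates. We use many more blocks and let only $d$ of them vary at a time, as Haussler and Long do with single coordinates.

**Lemma 3** *Let $\mathcal G$ be a nonempty family of functions $[L]\to[k]$ of Natarajan dimension at most 1, and let $d\le M\le n/L$. Then*
$$N(n,k,d)\ge\binom Md(|\mathcal G|-1)^d.$$

**Proof.** Choose $M$ disjoint blocks of $L$ points in $[n]$, identify each with $[L]$, and fix $g_0\in\mathcal G$. Let $\mathcal F$ consist of the functions that equal 1 outside the blocks, agree with a member of $\mathcal G\setminus\{g_0\}$ on each of some $d$ blocks, and agree with $g_0$ on the other blocks. This family has the stated size.

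Consider a box shattered by $\mathcal F$. All its coordinates lie in blocks. No block contains two of them, since $\mathcal G$ shatters no 2-dimensional box. Some vertex of the box differs from $g_0$ in every coordinate, and a member of $\mathcal F$ extending this vertex differs from $g_0$ on every block that the box meets. So the box has dimension at most $d$. $\Box$

**Proof of Proposition 2.** Put $L=\lceil\sqrt{n/d}\,\rceil\ge2$ and $M=\lfloor n/L\rfloor$. Let $\mathcal G$ consist of the constant functions on $[L]$ and the functions with value sequence $a,\dots,a,b,\dots,b$, where $a\ne b$ and $(a,b)\in E$. Then $|\mathcal G|=k+h(L-1)$. For $g\in\mathcal G$ and $i<j$ we have $(g(i),g(j))\in E$, so $\mathcal G$ has dimension at most 1. (When $E$ is a 6-cycle, this is the three-valued family of [4].)

Our parameters satisfy
$$(M-d+1)(L-1)>\Bigl(\frac nL-d\Bigr)(L-1)=n-\frac nL-d(L-1)\ge n-2\sqrt{nd}\ge0 .$$
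In particular $M\ge d$, and Lemma 3 gives
$$N(n,k,d)\ge\frac{(M-d+1)^d}{d!}\,h^d(L-1)^d\ge h^d\,\frac{(n-2\sqrt{nd})^d}{d!}.$$
The bound follows from $n^d/d!\ge\binom nd$.

To obtain $h=2k-3$, define the rows $E_a=\{b:(a,b)\in E\}$ by
$$E_1=[k]\setminus\{2\},\qquad E_2=\{1,2\},\qquad E_a=\{2,a\}\quad(3\le a\le k).$$
Each $E_a$ contains $a$, any two rows share exactly one element, and $|E|=3k-3$.

To obtain $h=qk$, take the incidence graph of a projective plane of order $q$. It is $K_{2,2}$-free, and it has a perfect matching because it is bipartite and $(q+1)$-regular. $\Box$

The second bound is random.

**Proposition 4** *Let $k\ge3$, $d\ge1$, $n\ge2d$, and put $s=\lceil\sqrt{d\log_2(8d)}\,\rceil$. There is a family of functions $[n]\to[k]$ of Natarajan dimension at most $d$, with all supports of size at most $2d$, having at least*
$$\binom nd\Bigl(\frac{k-1}2\Bigr)^{2d}(k-1)^{-4s-1}$$
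*members.*

The scheme of the proof is that of Fischer and Matoušek: first choose the supports by the deletion method, then choose the values on them. Their supports have $d+1$ points, and no two share $d$ points. Ours have almost $2d$ points, and we allow a limited number of such overlaps. Throughout the rest of the note, $K=k-1$.

**Lemma 5** *Let $1\le d<m\le n$ and $s\ge1$ be integers. There is an $m$-uniform hypergraph $\mathcal S$ on $[n]$ with*
$$|\mathcal S|\ge\frac{2^{-m-m/s}}{2(d+1)}\binom nd$$
*such that, whenever a $(d+1)$-set $A$ lies in an edge, fewer than $s$ edges meet $A$ in exactly $d$ points.*

**Proof.** Put $T=(d+1)\binom{n-d}{m-d}$, and select each $m$-subset of $[n]$ independently with probability $p=2^{-m/s}/T$. Call a $(d+1)$-set *crowded* if at least $s$ selected sets meet it in exactly $d$ points. At most $T$ sets of size $m$ meet it in this way, so it is crowded with probability at most $(Tp)^s=2^{-m}$.

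An $m$-set $S$ has at most $2^{m-1}$ subsets of size $d+1$. Hence it has a crowded subset with probability at most $\frac12$. This event is independent of the selection of $S$ itself, since $S$ meets each of these subsets in $d+1$ points.

Let $\mathcal S$ consist of the selected sets with no crowded subset. It has the required intersection property, and its expected size is at least
$$\frac p2\binom nm=\frac{2^{-m/s}}{2(d+1)}\binom nd\Big/\binom md .$$
It remains to use $\binom md\le2^m$. $\Box$

Call a box *plain* if none of its sets $V_i$ contains the value $k$. The next lemma removes all plain boxes of dimension slightly above $m/2$, at the cost of a factor $2K$. It extends the standard probabilistic lower bound for $g_d$.

**Lemma 6** *Let $k\ge3$ and $1\le t\le m\le n$, and suppose that $r=2t-m$ satisfies $r\ge\sqrt{2m\log_2(4m)}$. For every $m$-uniform hypergraph $\mathcal S$ on $[n]$ there is a family $\mathcal F$ of at least $\frac12|\mathcal S|K^{m-1}$ functions, with supports in $\mathcal S$, that shatters no plain $t$-dimensional box.*

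**Proof.** Note that $1\le r\le t$. A *pattern* is a function from an $r$-subset of $[n]$ to $[K]$. Declare each pattern *allowed* independently with probability $K^{-1/\binom mr}$. A function with support of size $m$ extends exactly $\binom mr$ patterns, so all of them are allowed with probability $1/K$.

The vertices of a plain $t$-dimensional box together extend exactly $2^r\binom tr$ patterns. Call the box *open* if all these patterns are allowed. This has probability $K^{-G}$, where
$$G=\frac{2^r\binom tr}{\binom mr}=\prod_{j=0}^{r-1}\Bigl(1+\frac{r-j}{m-j}\Bigr)\ge\prod_{j=0}^{r-1}2^{(r-j)/m}=2^{r(r+1)/(2m)}\ge4m .$$
Here we used $1+x\ge2^x$ for $0\le x\le1$.

Call an edge $S\in\mathcal S$ *spoiled* if it contains the coordinate set of an open box. There are $\bigl(1+\binom K2\bigr)^m\le K^{2m}$ plain boxes with coordinates in $S$. Thus $S$ is spoiled with probability at most $K^{2m-4m}\le1/(2K)$.

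Let $\mathcal F$ consist of the functions whose support is an unspoiled edge and which extend only allowed patterns. Each of the $|\mathcal S|K^m$ functions with support in $\mathcal S$ belongs to $\mathcal F$ with probability at least $1/K-1/(2K)$. So $\mathcal F$ has the required size for some outcome.

If $\mathcal F$ shattered a plain $t$-dimensional box, that box would be open. Its coordinate set would lie in the support of a member of $\mathcal F$, and this support would be spoiled, a contradiction. $\Box$

**Proof of Proposition 4.** If $4s\ge d$, take the $\binom ndK^d$ functions with support of size $d$. This number is at least the stated bound. The dimension is at most $d$, because every box has a vertex that avoids the value $k$.

Suppose now that $4s<d$. Put $m=2d-4s$ and $t=d-s$. Then $1\le t<d<m\le n$, and $r=2t-m=2s$ satisfies
$$r^2\ge4d\log_2(8d)\ge2m\log_2(4m).$$
Take $\mathcal S$ from Lemma 5 and then $\mathcal F$ from Lemma 6. We have
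$$|\mathcal F|\ge\frac{2^{-m-m/s}}{4(d+1)}\binom ndK^{m-1}
=\frac{2^{4s-m/s}}{4(d+1)}\binom nd\Bigl(\frac K2\Bigr)^{2d}K^{-4s-1}.$$
Since $s^2\ge3d$, we get $m/s\le s$, and hence $2^{4s-m/s}\ge8^s\ge3s^2\ge4(d+1)$. So $\mathcal F$ is large enough.

Assume that $\mathcal F$ shatters a box $\prod_{i\in A}V_i$ with $|A|=d+1$. Choose a vertex $y$ that avoids the value $k$. Some member of $\mathcal F$ extends $y$, so $A$ lies in an edge of $\mathcal S$.

Let $A_0=\{i\in A:k\in V_i\}$. For $i\in A_0$, changing $y(i)$ to $k$ gives another vertex. The support of a member extending that vertex meets $A$ exactly in $A\setminus\{i\}$. Different $i$ give different edges, so $|A_0|<s$ by Lemma 5.

Therefore $A\setminus A_0$ has more than $t$ points. Any $t$ of them carry a shattered plain box, contrary to Lemma 6. $\Box$

For $k\ge3$ and $n\ge2d$, the right-hand side of (1) is at most $2\binom nd\binom k2^d$. It therefore exceeds the bound of Proposition 4 by a factor of at most
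$$2\Bigl(\frac{2k}{k-1}\Bigr)^d(k-1)^{4s+1}.$$
The last factor is $e^{o(d)}$ whenever $\log k=o(\sqrt{d/\log d})$, uniformly in $n$.

## 3 Tight Bounds in Two Special Cases

We first extend the equality $N(n,3,1)=3n$ of [4], asymptotically, to all dimensions.

**Proposition 7** *For $d\ge1$ and $n\ge4d$,*
$$\bigl(1-2\sqrt{d/n}\bigr)^d\,3^d\binom nd\le N(n,3,d)\le\Bigl(1+\frac dn\Bigr)3^d\binom nd .$$
*In particular, $N(n,3,d)=(1+o(1))3^d\binom nd$ if $d=o(n^{1/3})$, and $N(n,3,d)=(3+o(1))^d\binom nd$ if $d=o(n)$.*

**Proof.** The lower bound is Proposition 2 with $k=h=3$. In (1) with $k=3$, the ratio of each term to the next is at most $d/(3(n-d+1))\le d/(2n)$. So the sum is at most $(1-d/(2n))^{-1}\le1+d/n$ times its last term. $\Box$

The second case shows that the constant in Proposition 4 is asymptotically the right one for supports of the size used there.

**Proposition 8** *Let $k\ge3$, $d\ge1$ and $n\ge2d$. If $\mathcal F$ has Natarajan dimension at most $d$ and all its supports have size at most $2d$, then*
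$$|\mathcal F|\le2\binom nd\Bigl(\frac{k-1}2+\sqrt{k-1}\Bigr)^{2d}.$$
*Consequently, if $k\to\infty$ and $\log k=o(\sqrt{d/\log d})$, the largest such family has*
$$\binom nd\Bigl(\bigl(\tfrac14+o(1)\bigr)k^2\Bigr)^d$$
*members, uniformly in $n\ge2d$.*

We use a weighted form of Pajor's argument [11] for counting shattered sets. Give each value $a\in[k]$ a weight $w(a)\ge0$ and each 2-element set $P\subseteq[k]$ a weight $v(P)\ge0$. For a function $f$ and a box $B=\prod_{i\in A}V_i$, put
$$w(f)=\prod_iw(f(i)),\qquad v(B)=\prod_{i\in A}v(V_i).$$
The 0-dimensional box has weight 1 and is shattered by every nonempty family.

**Lemma 9** *Suppose that every $X\subseteq[k]$ satisfies*
$$\sum_{a\in X}w(a)\le1+\sum_{P\subseteq X,\ |P|=2}v(P). \tag{2}$$
*Then for every family $\mathcal F$, the total weight of its members is at most the total weight of the boxes it shatters.*

**Proof.** We use induction on $n$, the case $n=0$ being clear. For $a\in[k]$, let $\mathcal F_a$ consist of the restrictions to $[n-1]$ of the members with $f(n)=a$. For a box $B$ with coordinates in $[n-1]$, let $X_B$ be the set of those $a$ for which $\mathcal F_a$ shatters $B$. By the induction hypothesis and (2),
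$$\sum_{f\in\mathcal F}w(f)\le\sum_Bv(B)\sum_{a\in X_B}w(a)
\le\sum_{B:\,X_B\ne\emptyset}v(B)\Bigl(1+\sum_{P\subseteq X_B,\ |P|=2}v(P)\Bigr).$$
If $X_B\neq\emptyset$, then $\mathcal F$ shatters $B$. It also shatters $B\times P$ for each pair $P\subseteq X_B$, with $P$ placed in coordinate $n$. All these boxes are distinct, and the right-hand side is their total weight. $\Box$

Taking all weights equal to 1 proves (1).

**Proof of Proposition 8.** Put
$$j=\lfloor\sqrt K\rfloor,\qquad \tau=\frac2{j+1}\le1,\qquad \nu=\frac2{j(j+1)}.$$
Let $w(k)=1$ and $w(a)=\tau$ for $a\ne k$. Let $v(P)=\tau$ if $k\in P$, and $v(P)=\nu$ otherwise.

If $k\in X$, the pairs containing $k$ already give (2). If $k\notin X$ and $|X|=x$, then (2) reads $x\tau\le1+\binom x2\nu$. This is equivalent to $(x-j)(x-j-1)\ge0$, which holds for every integer $x$.

Let $W=K\tau+\binom K2\nu$ be the total weight of all pairs. Since $j+1\le K$, we have $W\ge2$. Each member of $\mathcal F$ has weight at least $\tau^{2d}$, and the boxes of dimension $i$ have total weight $\binom niW^i$. Lemma 9 and $n\ge2d$ give
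$$|\mathcal F|\,\tau^{2d}\le\sum_{i=0}^d\binom niW^i\le2\binom ndW^d .$$
From $K<(j+1)^2$ we get $(K-1)/j\le j+2$, and so
$$\frac W{\tau^2}=\frac{K(j+1)}2+\frac{K(K-1)}4+\frac{K(K-1)}{4j}
\le\frac{K^2}4+\frac{3K(j+1)}4\le\Bigl(\frac K2+\sqrt K\Bigr)^2 .$$
This proves the upper bound. The asymptotic statement follows by comparing it with Proposition 4. $\Box$
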